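# Betting Actor-Critic for Minimax-Optimal Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) with a value class $\mathcal F$, a class of importance weights $\mathcal W$, and partial data coverage. This is the setting of the A-Crab algorithm of Zhu, Rashidinejad and Jiao (2023). We introduce BetAC, an actor-critic method whose critic bets against each candidate weight. From $N$ samples it competes with every policy $\pi$ whose weight lies in $\mathcal W$, at the rate
$$\sqrt{V_{\max}\,C^\pi_{\rm tail}\,\log(|\mathcal F||\mathcal W|\log N)/N},$$
where $C^\pi_{\rm tail}$ is a tail average of that weight. The guarantee has three features.

1. Its horizon dependence is optimal: the sample complexity scales as $(1-\gamma)^{-3}$ instead of $(1-\gamma)^{-4}$.
2. It involves no policy class and no optimization error.
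3. It adapts to the coverage of the comparator and needs no bound on $\mathcal W$.

We prove a matching lower bound and give a variant that accesses the classes only through linear minimization oracles. We also show that realizing only the optimal policy's value function and weight forces a sample size exponential in the horizon.

## 1 Introduction

Offline RL asks for a good policy computed from a fixed set of transitions. In large problems the learner must generalize through function classes, and the data cover only a few policies. Value realizability alone is then insufficient (Foster et al., 2022). One remedy is to model also the ratio between a policy's occupancy and the data distribution.

A-Crab (Zhu et al., 2023) follows this route. Suppose that $\mathcal F$ realizes the $Q$-functions of a policy class $\Pi$ up to error $\epsilon_{\mathcal F}$, and that every $w\in\mathcal W$ has $\|w\|_{2,\mu}\le C^\star_{\ell_2}$ and $\|w\|_\infty\le B_w$. Against any $\pi\in\Pi$ whose weight is in $\mathcal W$, its suboptimality is
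$$O\!\left(V_{\max}C^\star_{\ell_2}\sqrt{\frac{\log(|\mathcal F||\Pi||\mathcal W|/\delta)}{N}}+\frac{V_{\max}B_w\log(|\mathcal F||\Pi||\mathcal W|/\delta)}{N}+C^\star_{\ell_2}\sqrt{\epsilon_{\mathcal F}}\right)+\epsilon^\pi_{\rm opt}.\tag{1}$$

This bound has three weaknesses.

- With bounded weights, it exceeds the tabular minimax rate (Li et al., 2024) by a factor $\sqrt{V_{\max}}$.
- It charges every comparator for the worst member of $\mathcal W$.
- The class $\Pi$ must contain the actor's iterates. After $K$ natural policy gradient (NPG) steps, the generic estimates are $\log|\Pi|\lesssim K\log|\mathcal F|$ and $\epsilon^\pi_{\rm opt}\lesssim V_{\max}\sqrt{\log|\mathcal A|/K}$. Substituting them in (1) gives only $N^{-1/4}$.

This leads to the question we address:

> *What is the minimax rate of offline RL with value and weight classes, jointly in the sample size, the horizon, the coverage and the sizes of the classes?*

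We determine this rate up to a constant and a $\log\log N$ term. Table 1 summarizes the comparison, and Appendix A covers further related work.

**Table 1.** Normalized suboptimality under exact realizability, with $V=V_{\max}$. Factors logarithmic in $N$, $|\mathcal A|$ and $1/\delta$ are omitted.

| Algorithm | Computation | Suboptimality |
|---|---|---|
| Li et al. (2024) | tabular only | $\sqrt{VC^\pi_{\ell_\infty}\lvert\mathcal S\rvert/N}$ |
| A-Crab | min-max and policy oracles | $VC^\star_{\ell_2}\sqrt{\log(\lvert\mathcal F\rvert\lvert\Pi\rvert\lvert\mathcal W\rvert)/N}$, plus the other terms of (1) |
| A-Crab with NPG, general $\mathcal F$ | min-max oracle | order $N^{-1/4}$ |
| Theorem 1 | linear in $N\lvert\mathcal F\rvert\lvert\mathcal W\rvert\lvert\mathcal A\rvert$ | $\sqrt{VC^\pi_{\rm tail}\log(\lvert\mathcal F\rvert\lvert\mathcal W\rvert)/N}$ |
| Theorem 3 | linear minimization oracles | $VB_w\sqrt{\log(\lvert\mathcal F\rvert\lvert\mathcal W\rvert)/N}$ |

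### 1.1 Contributions

**1. The minimax rate.** Theorem 1 proves the bound in the abstract, and Theorem 4 matches it for any prescribed distribution of the weight, subject to mild conditions. To our knowledge, this is the first horizon-optimal guarantee for model-free offline RL with general classes and partial coverage. Bellman completeness is not assumed.

**2. No policy class.** The main bound depends on neither $|\Pi|$ nor $|\mathcal A|$, and the behavior policy may be unknown. Theorem 3 keeps the rate $\tilde O(N^{-1/2})$, still without $\Pi$, using only linear minimization oracles.

**3. An improvement under A-Crab's own assumptions.** Theorem 1 uses samples of the initial state, which A-Crab does not need. Theorem 2 dispenses with them. It removes the $B_w$ term and the optimization error from (1), and in the statistical error it replaces $C^\star_{\ell_2}$ by the comparator's own coefficient.

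**4. A limit on weakening the assumptions.** Theorem 5 shows that realizing $Q^\star$ and the optimal weight does not give polynomial sample complexity. Hence the gap assumption of Chen and Jiang (2022) cannot simply be dropped, whatever the algorithm.

## 2 Background

**Notation.** We write $x_+=\max\{x,0\}$ and $\|h\|_{2,\mu}^2=\mathbb E_\mu h^2$. For a function $f$ of state and action, $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. All functions are assumed measurable.

### 2.1 Markov decision process

The MDP has states $\mathcal S$, a finite action set $\mathcal A$, transition kernel $P$, random rewards in $[0,1]$ with mean $r(s,a)$, discount $\gamma<1$, and initial distribution $\rho$. A policy $\pi$ has normalized discounted occupancy $d^\pi$. We write $\mathbb E_\pi$ for expectation under $d^\pi$, and $J(\pi)=\mathbb E_\pi r\in[0,1]$ for the normalized value. The function $Q^\pi$ is the fixed point of $(\mathcal T^\pi f)(s,a)=r(s,a)+\gamma\mathbb E[f(s',\pi)\mid s,a]$.

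Telescoping gives, for every bounded $g$, the *flow identity*
$$(1-\gamma)\mathbb E_\rho\, g(s,\pi)+\mathbb E_\pi[\gamma g(s',\pi)-g(s,a)]=0.\tag{2}$$

### 2.2 Offline data

We observe $N\ge2$ i.i.d. transitions $(s_t,a_t,r_t,s_t')$ with $(s_t,a_t)\sim\mu$. The distribution $\mu$ is unknown and arbitrary. Except in Theorem 2, we also have independent initial states $s^0_t\sim\rho$. This holds, for example, when the initial state is known. When $d^\pi\ll\mu$, the weight of $\pi$ is $w^\pi=d^\pi/\mu$.

### 2.3 Function approximation

The learner has two finite classes of functions on $\mathcal S\times\mathcal A$. Members of $\mathcal F$ take values in $[0,V]$, where $V=V_{\max}\ge1$. Members of $\mathcal W$ take values in $[0,\infty)$. We measure misspecification by
$$\epsilon_{\rm app}(\pi,w)=\min_{f\in\mathcal F}\Big\{\mathbb E_\pi|f-\mathcal T^\pi f|+\mathbb E_\mu\big[w\,|f-\mathcal T^\pi f|\big]\Big\}.$$
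It will be evaluated only at the policy and weight that the algorithm selects. Three cases are useful.

- If $Q^\pi\in\mathcal F$, then $\epsilon_{\rm app}=0$.
- If $\mathcal F$ is a sup-norm $\zeta$-net of a class containing $Q^\pi$, then $\epsilon_{\rm app}\le2\zeta(1+\mathbb E_\mu w)$. This covers infinite classes that realize all stationary policies.
- Zhu et al. (2023) assume that $\mu$ is the occupancy of a policy in $\Pi$, that $\|w\|_{2,\mu}\le C^\star_{\ell_2}$ on $\mathcal W$, and that $\min_{f}\max_{\pi'\in\Pi}\|f-\mathcal T^\pi f\|_{2,d^{\pi'}}^2\le\epsilon_{\mathcal F}$ for $\pi\in\Pi$. Cauchy–Schwarz then gives $\epsilon_{\rm app}\le(1+C^\star_{\ell_2})\sqrt{\epsilon_{\mathcal F}}$ on $\Pi\times\mathcal W$.

### 2.4 Coverage of offline dataset

The usual coefficients are $C^\pi_{\ell_\infty}=\|w^\pi\|_\infty$ and $C^\pi_{\ell_2}=\|w^\pi\|_{2,\mu}$. We use one that leads to a better bound than either.

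**Definition 1 (Tail concentrability).** Let
$$\Psi^\pi(B)=BJ(\pi)+V\,\mathbb E_\pi(w^\pi-B)_+,\qquad C^\pi_{\rm tail}=\inf_{B\ge0}\Psi^\pi(B).$$

By the formula of Rockafellar and Uryasev (2000), $C^\pi_{\rm tail}/J(\pi)$ is the conditional value-at-risk of $w^\pi$ under $d^\pi$ at level $J(\pi)/V$. When $V=1/(1-\gamma)$ and $J(\pi)\asymp1$, it is essentially the mean weight over the worst-covered $(1-\gamma)$-fraction of the policy's visits.

**Proposition 1.** $J(\pi)\le C^\pi_{\rm tail}\le\min\{J(\pi)\,C^\pi_{\ell_\infty},\ V(C^\pi_{\ell_2})^2\}$.

The proof is in Appendix B.

**Example 1.** Suppose that $w^\pi=V^2$ with $d^\pi$-probability $V^{-3}$, and $w^\pi\le2$ otherwise. Then $C^\pi_{\rm tail}\le\Psi^\pi(2)\le3$. If $J(\pi)\asymp1$, both upper bounds in Proposition 1 are at least of order $V$.

## 3 Betting Actor-Critic

### 3.1 From A-Crab to BetAC

A-Crab fixes a policy and searches for a pessimistic value function, so it needs uniform convergence over policies. We instead fix a weight $w$ and test whether it belongs to a good policy. The starting point is the Lagrangian (Jiang and Huang, 2020)
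$$(1-\gamma)\mathbb E_\rho f(s,\pi')+\mathbb E_\mu\big[w\,(r+\gamma f(s',\pi')-f(s,a))\big].\tag{3}$$
It equals $J(\pi')$ when $f=Q^{\pi'}$. By (2), it is at least $J(\pi)$ when $w=w^\pi$ and $\pi'$ is greedy for $f$.

**One pass over the data.** The critic spreads its capital over $\mathcal F$ and bets, one sample at a time, that (3) is small. The actor is greedy for the critic's current mixture. Each policy is chosen before the sample that scores it, so martingale bounds replace uniform convergence. Since (3) is affine in $\pi'$, these bounds apply to the state-wise average of the policies.

**Concave test functions.** The critic tests with $f-\kappa f^2/V$ in place of $f$. A true weight loses nothing from this, because (2) holds for every $g$. A true $Q$-function, however, gains a drift proportional to its own variance. This drift pays for the sampling noise and saves the factor $\sqrt V$.

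### 3.2 Main algorithm

The algorithm performs a set $\Lambda$ of runs on the same data, in one of two modes.

- In **greedy mode**, a run is a triple $(w,B,\tau)$, where $w\in\mathcal W$ and $B\le\tau$ are powers of two in $[1,N]$.
- In **class mode**, a finite class $\Pi$ is given, and a run also specifies a policy in $\Pi$. This mode is for use when $\mathcal F$ is only known to realize the policies in $\Pi$.

For a given run, set
$$\eta=\frac1{24V\tau},\qquad\kappa=\frac{B}{3\tau},\qquad\phi(x)=x-\frac{\kappa x^2}{V},\qquad f^\phi=\phi\circ f,\qquad u_t=\min\{w(s_t,a_t),\tau\}.$$
Given the actor's policy $\pi_t$, the payoff of sample $t$ is
$$X_t(f)=(1-\gamma)f^\phi(s^0_t,\pi_t)+u_t\big[(1-3\kappa)r_t+\gamma f^\phi(s_t',\pi_t)-f^\phi(s_t,a_t)\big]-\frac{4V}{3\tau}u_t(u_t-B)_+.\tag{4}$$

> **Algorithm 1 (BetAC).** Let $\iota=\log(2|\mathcal F||\Lambda|/\delta)$. For each run $\lambda\in\Lambda$:
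>
> 1. Set $K_0(f)=1/|\mathcal F|$ for all $f\in\mathcal F$.
> 2. For $t=1,\dots,N$:
>    - *Actor.* In greedy mode, let $\pi_t(s)\in\arg\max_a\sum_fK_{t-1}(f)f^\phi(s,a)$. In class mode, let $\pi_t$ be the policy of the run.
>    - *Critic.* Set $K_t(f)=K_{t-1}(f)\,(1-\eta X_t(f))$.
> 3. Set $\bar\pi_\lambda(a|s)=\frac1N\sum_t\pi_t(a|s)$ and $\hat J_\lambda=-\frac1{\eta N}\big(\log\sum_fK_N(f)+2\iota\big)$.
>
> **Output** the policy $\hat\pi=\bar\pi_\lambda$ of a run with the largest $\hat J_\lambda$. Call its weight $\hat w$.

The output is stationary: at every step it draws a fresh index $t$ and follows $\pi_t$. Each run takes $O(N|\mathcal F||\mathcal A|)$ operations.

## 4 Theoretical Analysis

### 4.1 Performance guarantee of BetAC

**Theorem 1 (Main theorem).** With probability at least $1-\delta$, the following holds simultaneously for all policies $\pi$ with $w^\pi\in\mathcal W$ (and $\pi\in\Pi$, in class mode):
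$$J(\pi)-J(\hat\pi)\le88\sqrt{\frac{V\,C^\pi_{\rm tail}\,\iota}{N}}+\epsilon_{\rm app}(\hat\pi,\hat w).$$
In greedy mode, $\iota\le\log\big(2|\mathcal F||\mathcal W|(1+\log_2N)^2/\delta\big)$. Class mode adds $\log|\Pi|$ to $\iota$ and guarantees $\hat\pi\in\Pi$.

Section 5 sketches the proof, and Appendix C gives it in full.

**Optimal horizon dependence.** Take $V=1/(1-\gamma)$ and $\epsilon_{\rm app}=0$. An error $\varepsilon$ in the unnormalized value is reached once $N\gtrsim C^\pi_{\ell_\infty}\iota/((1-\gamma)^3\varepsilon^2)$, with no burn-in term. Bound (1) requires order $(1-\gamma)^{-4}$.

**Adaptation to the comparator.** By Proposition 1, the first term is also at most $88VC^\pi_{\ell_2}\sqrt{\iota/N}$. Other members of $\mathcal W$ affect it only through their number.

**Policy improvement.** Suppose $\mu$ is the occupancy of a behavior policy, also written $\mu$, and $1\in\mathcal W$. In class mode, suppose also $\mu\in\Pi$. Then $J(\mu)-J(\hat\pi)\le88\sqrt{VJ(\mu)\iota/N}+\epsilon_{\rm app}(\hat\pi,\hat w)$, with no hyperparameter to tune.

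**What must be realized.** Greedy mode needs the $Q$-function of a state-wise mixture of greedy policies, whereas A-Crab with NPG needs those of softmax policies. Realizability of all stationary policies covers both. Class mode needs only A-Crab's realizability assumption.

### 4.2 Learning without initial states

A-Crab avoids initial states through relative pessimism (Cheng et al., 2022), which requires $\mu$ to be an occupancy. The same device works here. Drop the parameter $B$, restrict to $\tau\ge2$, let $\phi$ be the identity, and replace (4) by
$$X_t(f)=f(s_t,\pi_t)-\gamma f(s'_t,\pi_t)+u_t\big[r_t+\gamma f(s'_t,\pi_t)-f(s_t,a_t)\big]-\frac{2V}{3\tau}(1+2u_t^2).\tag{5}$$

**Theorem 2.** Suppose $\mu$ is the occupancy of a policy started from $\rho$. With probability at least $1-\delta$, this variant satisfies, for the same comparators as in Theorem 1,
$$J(\pi)-J(\hat\pi)\le78\,V\,C^\pi_{\ell_2}\sqrt{\iota/N}+\epsilon_{\rm app}(\hat\pi,\hat w).$$

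If $C^\star_{\ell_2}$ is known, a single value of $\tau$ suffices. Class mode then gives (1) with the $B_w$ term and $\epsilon^\pi_{\rm opt}$ deleted, and with no $\log\log N$. Both claims are proved in Appendix D.

### 4.3 An oracle-efficient variant

A *linear minimization oracle* for a class takes finitely many triples $(s_j,a_j,c_j)$ and returns a member $h$ minimizing $\sum_jc_jh(s_j,a_j)$.

**Theorem 3.** Suppose all $w\in\mathcal W$ are bounded by $B_w\ge1$. There is an algorithm that accesses $\mathcal F$ and $\mathcal W$ only through linear minimization oracles, and that returns $\hat w\in\operatorname{conv}\mathcal W$ and a stationary policy $\hat\pi$ with the following guarantee. With probability at least $1-\delta$, for all $\pi$ with $w^\pi\in\operatorname{conv}\mathcal W$,
$$J(\pi)-J(\hat\pi)\le O\!\left(VB_w\log(2N)\sqrt{\frac{\log(|\mathcal F||\mathcal W|N/\delta)\,\log(N|\mathcal A|)}{N}}\right)+\epsilon_{\rm app}(\hat\pi,\hat w).$$
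Here the minimum in $\epsilon_{\rm app}$ may be taken over $\operatorname{conv}\mathcal F$. Training takes $\operatorname{poly}(N,|\mathcal A|)$ operations and oracle calls, and so does drawing one action from $\hat\pi$.

The algorithm and proof are in Appendix E. This variant does not retain the refined dependence on coverage and horizon of Theorem 1.

### 4.4 Lower bounds

Every weight satisfies $\mathbb E_\pi[1/w^\pi]\le1$. Up to a factor of two, the next theorem therefore covers every finitely supported distribution that a weight can have.

**Theorem 4 (Optimality).** Let $\gamma\ge1/2$, $V=1/(1-\gamma)$ and $d\ge1$. Let $Z>0$ be a finitely supported random variable with $\mathbb E[1/Z]\le1/2$. Let $c$ be the mean of $Z$ over its upper $(1-\gamma)$-fraction, and let $N\ge dV(\max Z)^2/(4c)$.

There are classes with $|\mathcal F|,|\mathcal W|\le2^d$ and a family of MDPs with common $\rho$ and $\mu$ such that, in each MDP of the family:

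- $Q^\pi\in\mathcal F$ for every $\pi$;
- an optimal policy $\pi^\star$ has $w^{\pi^\star}\in\mathcal W$;
- $w^{\pi^\star}$ is distributed as $Z$ under $d^{\pi^\star}$, and $C^{\pi^\star}_{\rm tail}\le c$.

Every algorithm has $\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge\frac1{32}\sqrt{Vcd/N}$ on some MDP of the family.

Like (1), Theorem 1 needs the $Q$-function of a policy that the algorithm produces. That of the comparator is not enough, even when the comparator is optimal.

**Theorem 5 (Realizing the optimal policy is insufficient).** Let $L\ge4$ be an integer and $\gamma=1-1/L$. There are classes with $|\mathcal F|=|\mathcal W|=2$ and a family of two-action MDPs with a known initial state such that, in each MDP of the family:

- $\mu$ is the occupancy of the uniform policy;
- $Q^\star=Q^{\pi^\star}\in\mathcal F$, $w^{\pi^\star}\in\mathcal W$ and $\|w^{\pi^\star}\|_\infty\le4$.

If $N\le e^{L/8}/200$, every algorithm has $\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge1/100$ on some MDP of the family.

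Both theorems are proved in Appendix F.

## 5 Proof Sketch

The main theorem rests on a deterministic inequality, which shows that the payoff absorbs its own second moment.

**Lemma 1 (Variance absorption).** Fix a run. Let $x_0,x,x'\in[0,V]$, $r\in[0,1]$ and $u\in[0,\tau]$, and define
$$X=(1-\gamma)\phi(x_0)+u\big[(1-3\kappa)r+\gamma\phi(x')-\phi(x)\big]-\tfrac{4V}{3\tau}u(u-B)_+.$$
Then $|\eta X|\le1/2$ and
$$X+2\eta X^2\le(1-\gamma)x_0+u\,\phi'(x)\,(r+\gamma x'-x).$$

The right-hand side is a sample of (3), with the weight clipped and multiplied by $\phi'(f(s,a))$. A true $Q$-function has zero Bellman error under any weight. A supermartingale argument then shows that every score is a lower confidence bound: $\hat J_\lambda\le J(\bar\pi_\lambda)+\epsilon_{\rm app}$.

Conversely, when $w=w^\pi$, the flow identity limits the growth of the critic's capital. This gives
$$\hat J_\lambda\ge J(\pi)-O\big(\Psi^\pi(B)/\tau+V\tau\iota/N\big).$$
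Optimizing over $B$ and $\tau$ yields the theorem.

## 6 Discussion

With value and weight classes, the minimax rate of offline RL is governed by the two log-cardinalities and a tail average of the comparator's weight. The horizon enters as it does in tabular problems.

Three questions remain open. We do not know whether the full rate of Theorem 1 is attainable with linear minimization oracles alone. We do not know whether it is attainable without initial states. Finally, the algorithms have not been evaluated empirically.

## A Related Work

### A.1 Value and weight classes

Weighted average Bellman errors and the Lagrangian (3) come from Uehara et al. (2020), Xie and Jiang (2020), and Jiang and Huang (2020). Zhan et al. (2022), Rashidinejad et al. (2022) and Ozdaglar et al. (2023) extract a policy from a learned weight, which requires knowing or modeling the behavior policy.

The closest later work is Ko, Tewari and Hong (2025). It obtains $\tilde O(\varepsilon^{-2})$ sample complexity for constrained MDPs, given a policy class, a policy optimization oracle and a known sup-norm bound on the weights. Xiang Li, Zhang and Jiang (2026) study parametric actors on top of a given pessimistic critic. For linear MDPs, Hong and Tewari (2024) improved the $\varepsilon^{-4}$ bound of Gabbianelli et al. (2024) to $\varepsilon^{-2}$. Viano et al. (2026) obtain guarantees free of a policy class in interactive imitation learning.

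### A.2 Lower bounds

For constant $Z$, Theorem 4 is the known tabular bound (Rashidinejad et al., 2021; Li et al., 2024). The extension to a prescribed weight distribution is what we add.

Chen and Jiang (2022) learn from $Q^\star$ and $w^{\pi^\star}$ under an action gap, and their counterexample without a gap concerns only their own algorithm. Mao et al. (2024) derive generic lower bounds from model realizability. Liu, Snyder and Wei (2026) prove hardness under $Q^\star$-realizability and Bellman completeness, with no weight class available to the learner. Theorem 5 supplies that class. Its use of hidden partitions follows Foster et al. (2022), Jia et al. (2024) and Liu et al. (2026).

### A.3 Techniques

The critic's update is the Prod rule of Cesa-Bianchi, Mansour and Stoltz (2007), read as a betting confidence bound (Waudby-Smith and Ramdas, 2024). Playing multiplicative weights against a best-responding policy goes back to Syed and Schapire (2007). Lemma 1 is a pointwise substitute for the total-variance argument of Azar, Munos and Kappen (2013). Clipped weights appear in Amortila et al. (2024).

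Theorem 3 uses the forward and reverse martingale argument of Aden-Ali et al. (2023). Okoroafor (2026) attains optimal sample complexity with an offline oracle for a related problem, multi-group learning.

## B Proof of Proposition 1

We have $\mathbb E_\pi w^\pi=(C^\pi_{\ell_2})^2\ge(\mathbb E_\mu w^\pi)^2=1$. Taking $B=C^\pi_{\ell_\infty}$ and $B=0$ gives the two upper bounds. By Jensen's inequality, $\Psi^\pi(B)\ge BJ(\pi)+V(1-B)_+$. This is at least $J(\pi)$ because $V\ge1\ge J(\pi)$. ∎

## C Theoretical Analysis of the Main Theorem

### C.1 Key lemmas

**Proof of Lemma 1.** Write $p=\frac{4V}{3\tau}u(u-B)_+=32\eta V^2u(u-B)_+$. Then $p\le\frac43V\tau$, so $8\eta p\le\frac49$. Since $\kappa\le\frac13$, the function $\phi$ maps $[0,V]$ into itself, with $\frac13\le1-2\kappa\le\phi'\le1$. Hence $|X|\le3V\tau$, and $|\eta X|\le\frac18$.

Put
$$Y=\gamma\phi(x')-\phi(x),\qquad R=\gamma(x'-x)^2+(1-\gamma)x^2\le V^2.$$
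Let $y$ equal $x'$ with probability $\gamma$ and $0$ otherwise. Then $Y=\mathbb E[\phi(y)-\phi(x)]$ and $R=\mathbb E(y-x)^2$. The function $\phi$ is quadratic and 1-Lipschitz on $[0,V]$, so
$$Y=\phi'(x)(\gamma x'-x)-\tfrac\kappa VR,\qquad Y^2\le R.$$
Also $(1-3\kappa)r\le\phi'(x)r-\kappa r$ and $\kappa/V=8\eta B$. Therefore
$$X\le(1-\gamma)x_0+u\phi'(x)(r+\gamma x'-x)-8\eta B\big[(1-\gamma)x_0^2+u(Vr+R)\big]-p.$$
Next, $X$ is a sum of four terms, and $r^2\le Vr$. By Cauchy–Schwarz,
$$2\eta X^2\le8\eta\big[(1-\gamma)x_0^2+u^2(Vr+R)+p^2\big].$$
Add the last two displays, and use $B\ge1$ and $Vr+R\le2V^2$. The sum exceeds the claimed bound by at most
$$16\eta V^2u(u-B)_++8\eta p^2-p\le\tfrac12p+\tfrac49p-p\le0.\qquad∎$$

Below, $\mathbb E_{t-1}$ denotes expectation given the first $t-1$ samples, which determine $\pi_t$. The payoff $X_t(f)$ is the average of the quantity $X$ in Lemma 1 over $a^0\sim\pi_t(\cdot|s_t^0)$ and $a'\sim\pi_t(\cdot|s'_t)$, with $x_0=f(s_t^0,a^0)$, $x=f(s_t,a_t)$ and $x'=f(s'_t,a')$. In particular $|\eta X_t(f)|\le1/2$, so all capitals are positive.

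**Lemma 2 (Scores are lower bounds).** With probability at least $1-\delta/2$, every run $\lambda$, with weight $w$, satisfies $\hat J_\lambda\le J(\bar\pi_\lambda)+\epsilon_{\rm app}(\bar\pi_\lambda,w)$.

*Proof.* Fix a run and $f\in\mathcal F$. Define
$$G(\pi,f)=(1-\gamma)\mathbb E_\rho f(s,\pi)+\mathbb E_\mu\big[\min\{w,\tau\}\,\phi'(f)\,(\mathcal T^\pi f-f)\big].$$
Lemma 1 and the convexity of $z\mapsto z+2\eta z^2$ give
$$\mathbb E_{t-1}\big[X_t(f)+2\eta X_t(f)^2\big]\le G(\pi_t,f).\tag{6}$$
For $z\le1/2$ we have $(1-z)^{-1}\le1+z+2z^2$. Hence $\mathbb E_{t-1}(1-\eta X_t(f))^{-1}\le e^{\eta G(\pi_t,f)}$, and the product
$$\prod_{t=1}^N(1-\eta X_t(f))^{-1}e^{-\eta G(\pi_t,f)}$$
has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ it is at most $e^\iota$ for all runs and all $f$.

The function $G$ is affine in $\pi$, so $\sum_tG(\pi_t,f)=NG(\bar\pi_\lambda,f)$. On the above event, for every $f$,
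$$-\log\sum_{f'}K_N(f')\le-\log K_N(f)\le\log|\mathcal F|+\eta NG(\bar\pi_\lambda,f)+\iota.$$
Thus $\hat J_\lambda\le\min_fG(\bar\pi_\lambda,f)$. Finally, (2) gives
$$(1-\gamma)\mathbb E_\rho f(s,\pi)=J(\pi)+\mathbb E_\pi[f-\mathcal T^\pi f].\tag{7}$$
Since $0\le\min\{w,\tau\}\phi'(f)\le w$, we conclude that $\min_fG(\pi,f)\le J(\pi)+\epsilon_{\rm app}(\pi,w)$ for every $\pi$. ∎

**Lemma 3 (True weights score well).** With probability at least $1-\delta/2$, the following holds for every run whose weight is $w^\pi$ for some $\pi$ (in class mode, $\pi$ must be the policy of the run):
$$\hat J_\lambda\ge J(\pi)-\frac{4\Psi^\pi(B)}\tau-\frac{72V\tau\iota}N.$$

*Proof.* Fix such a run and write $w=w^\pi$. Both $J(\pi)$ and $\Psi^\pi$ are determined by $w$, so no union bound over comparators is needed. Let
$$K_t=\sum_fK_t(f),\qquad q_t(f)=\frac{K_{t-1}(f)}{K_{t-1}},\qquad g_t=\sum_fq_t(f)f^\phi,\qquad\bar X_t=\sum_fq_t(f)X_t(f).$$
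Then $K_t=K_{t-1}(1-\eta\bar X_t)$, and $\bar X_t$ is (4) with $g_t$ in place of $f^\phi$. In both modes, $g_t(s,\pi_t)\ge g_t(s,\pi)$ for all $s$.

The bracket in (4) is at most $2V$. So replacing its coefficient $u_t$ by $w$ increases the payoff by at most $2V(w-\tau)_+$. Because $B\le\tau$, we have $(w-\tau)_+\le w(w-B)_+/\tau$. Applying (2) to $g_t$ now gives
$$\mathbb E_{t-1}\bar X_t\ge(1-3\kappa)J(\pi)-\Big(2+\frac43\Big)\frac V\tau\,\mathbb E_\pi(w-B)_+\ge J(\pi)-\frac{4\Psi^\pi(B)}\tau=:m.$$
Hence $\mathbb EK_N\le e^{-\eta Nm}$. By Markov's inequality, $\log K_N\le-\eta Nm+\iota$ except with probability $e^{-\iota}\le\delta/(2|\Lambda|)$. In that case $\hat J_\lambda\ge m-3\iota/(\eta N)$, which is the claim. Take a union bound over runs. ∎

### C.2 Proof of Theorem 1

Work on the events of Lemmas 2 and 3, and fix a comparator $\pi$. The output has the largest score, so every grid pair $(B,\tau)$ satisfies
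$$J(\pi)-J(\hat\pi)\le\frac{4\Psi^\pi(B)}\tau+\frac{72V\tau\iota}N+\epsilon_{\rm app}(\hat\pi,\hat w).\tag{8}$$

Write $C=C^\pi_{\rm tail}$ and $\varepsilon=\sqrt{VC\iota/N}$. If $J(\pi)\le2\varepsilon$, the theorem is trivial. So assume $J(\pi)>2\varepsilon$. Then $\Psi^\pi$ is finite, continuous and tends to infinity, so it has a minimizer $B_0$.

Let $B$ be the least power of two with $B\ge\max\{1,B_0\}$. We claim that $\Psi^\pi(B)\le2C$. If $B_0>1$, this follows from $B_0\le B\le2B_0$. Otherwise $B=1$, and $\Psi^\pi(1)\le J(\pi)+C\le2C$ by Proposition 1.

Let $\tau_0=C/\varepsilon=\varepsilon N/(V\iota)$. Then $B\le2C/J(\pi)<\tau_0$. Also $\tau_0\le N$, since $\varepsilon<1/2<\iota$ and $V\ge1$. Let $\tau$ be the largest power of two not exceeding $\tau_0$. Then $(B,\tau)$ is in the grid and $\tau>\tau_0/2$. The first two terms of (8) are at most $16\varepsilon+72\varepsilon=88\varepsilon$. ∎

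## D Proof of Theorem 2

Since $\mu$ is an occupancy, $\mathbb E_\mu[h(s)-\gamma h(s')]=(1-\gamma)\mathbb E_\rho h$ for every bounded $h$. Write the penalty in (5) as $p=16\eta V^2(1+2u_t^2)$. For $\tau\ge2$ we have $8\eta p\le\frac29(2+\tau^{-2})\le\frac12$ and $|\eta X_t(f)|\le\frac16$.

Split $X_t(f)$ into four terms: the difference $f(s_t,\pi_t)-\gamma f(s'_t,\pi_t)$, the reward term, the rest of the bracket, and the penalty. Then
$$2\eta X_t(f)^2\le8\eta\big[V^2(1+2u_t^2)+p^2\big]\le p.$$
So (6) holds with $\phi'=1$, and Lemma 2 follows unchanged.

In Lemma 3, use $(w-\tau)_+\le w^2/(4\tau)$ and $C^\pi_{\ell_2}\ge1$. This gives $\mathbb E_{t-1}\bar X_t\ge J(\pi)-3V(C^\pi_{\ell_2})^2/\tau$. Consequently, for every $\tau$ used,
$$J(\pi)-J(\hat\pi)\le\frac{3V(C^\pi_{\ell_2})^2}\tau+\frac{72V\tau\iota}N+\epsilon_{\rm app}(\hat\pi,\hat w).$$

We may assume $\varepsilon:=VC^\pi_{\ell_2}\sqrt{\iota/N}<1/2$. Then $\tau_0=C^\pi_{\ell_2}\sqrt{N/\iota}$ lies in $[2,N]$. Rounding it down to a power of two bounds the first two terms by $6\varepsilon+72\varepsilon$.

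If $C^\star_{\ell_2}$ is known, use only $\tau=\max\{2,C^\star_{\ell_2}\sqrt{N/\iota}\}$. In class mode this gives $\iota=\log(2|\mathcal F||\mathcal W||\Pi|/\delta)$. Under the assumptions of Zhu et al. (2023), the suboptimality is then at most $75VC^\star_{\ell_2}\sqrt{\iota/N}+2C^\star_{\ell_2}\sqrt{\epsilon_{\mathcal F}}$. ∎

## E Proof of Theorem 3

Write $\bar{\mathcal F}$ and $\bar{\mathcal W}$ for the convex hulls, and $f^+(s)=\max_af(s,a)$. For a function $h$ of the state, define
$$\nu_wh=(1-\gamma)\mathbb E_\rho h+\gamma\mathbb E_\mu[w(s,a)h(s')].$$
Let $b_w(f)=\mathbb E_\mu[w(r-f)]$ and $\Phi(w,f)=\nu_wf^++b_w(f)$. Split the data into two halves of size $n=\lfloor N/2\rfloor$, and let $\zeta=VB_w/\sqrt N$.

### E.1 The algorithm

**Step 1: choose a weight.** Let $\hat\Phi$ and $\hat b$ be the empirical versions of $\Phi$ and $b$ on the first half. Let $\hat w\in\bar{\mathcal W}$ maximize $\min_{f\in\bar{\mathcal F}}\hat\Phi(w,f)$ up to error $\zeta$.

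**Step 2: resample states.** Add a dummy state $\bot$ at which all functions vanish. From the $t$-th sample of the second half, set
$$x_t=\begin{cases}s^0_t&\text{with probability }(1-\gamma)/B_w,\\ s'_t&\text{with probability }\gamma\hat w(s_t,a_t)/B_w,\\ \bot&\text{otherwise.}\end{cases}$$
Given the first half, the $x_t$ are i.i.d. and $B_w\mathbb Eh(x_t)=\nu_{\hat w}h$.

**Step 3: define the policy.** For a multiset $U$ of states, let $\sigma_U$ be a policy on the states of $U$ that maximizes, up to error $\zeta$,
$$\min_{f\in\bar{\mathcal F}}\Big\{\frac{B_w}{|U|}\sum_{x\in U}f(x,\sigma)+\hat b_{\hat w}(f)\Big\}.\tag{9}$$
Compute it deterministically from the sorted list of $U$, so that it depends only on the multiset. Set
$$\pi_t(\cdot|s)=\sigma_{\{x_1,\dots,x_{t-1},s\}}(\cdot|s),\qquad\hat\pi=\frac1n\sum_{t=1}^n\pi_t.$$

**Computation.** Steps 1 and 3 are Lipschitz convex–concave games in the values of the functions at $O(N|\mathcal A|)$ points. Online conditional gradient (Hazan, 2016, Chapter 7) is deterministic and makes one linear minimization per round. Its regret over $T$ rounds is $O(DGT^{3/4})$ for $G$-Lipschitz convex losses on a set of diameter $D$. Here $DG\le VB_w\operatorname{poly}(N,|\mathcal A|)$. Running it for both players and averaging the iterates reaches accuracy $\zeta$ in $\operatorname{poly}(N,|\mathcal A|)$ rounds. To act at $s$, draw $t$ uniformly and solve one instance of (9).

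### E.2 Analysis

For a large enough absolute constant $c_0$, let
$$\varepsilon_t=c_0VB_w\log(2N)\sqrt{\log(|\mathcal F||\mathcal W|N/\delta)\log(N|\mathcal A|)/t}.$$

**Uniform convergence.** With probability at least $1-\delta/2$, for all $w\in\bar{\mathcal W}$, $f\in\bar{\mathcal F}$ and $t\le n$,
$$|\hat\Phi(w,f)-\Phi(w,f)|\le\varepsilon_n,\quad|\hat b_w(f)-b_w(f)|\le\varepsilon_n,\quad\Big|\frac{B_w}t\sum_{i\le t}f^+(x_i)-\nu_{\hat w}f^+\Big|\le\varepsilon_t.\tag{10}$$

To see this, fix the $O(N|\mathcal A|)$ state-action pairs involved. By random sampling and Hoeffding's inequality, each $f\in\bar{\mathcal F}$ is within $\alpha V$ on all these pairs of an average of $O(\log(N|\mathcal A|)/\alpha^2)$ members of $\mathcal F$. The same holds for $\bar{\mathcal W}$ at scale $\alpha B_w$. The summands in (10) are $O(VB_w)$, and these replacements change them by $O(\alpha VB_w)$. Their empirical metric entropy at scale $\alpha VB_w$ is therefore $O(\log(|\mathcal F||\mathcal W|)\log(N|\mathcal A|)/\alpha^2)$. Now (10) follows from symmetrization, Dudley's entropy integral truncated at $\alpha=t^{-1/2}$, McDiarmid's inequality, and a union bound over $t$. For the third inequality, condition on the first half.

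**The empirical games have large value.** By (2), $\Phi(w^\pi,f)\ge J(\pi)$ for every $f$. Step 1 and (10) then give $\min_{f\in\bar{\mathcal F}}\Phi(\hat w,f)\ge J(\pi)-2\varepsilon_n-\zeta$.

Let $U_t=\{x_1,\dots,x_t\}$. By the minimax theorem, the maximum of (9) for $U_t$ equals
$$\min_{f\in\bar{\mathcal F}}\Big\{\frac{B_w}t\sum_{i\le t}f^+(x_i)+\hat b_{\hat w}(f)\Big\}.$$
Using (10) again, for every $f\in\mathcal F$,
$$A_t(f):=\frac{B_w}t\sum_{i\le t}f(x_i,\sigma_{U_t})\ge J(\pi)-b_{\hat w}(f)-\varepsilon_t-4\varepsilon_n-2\zeta.\tag{11}$$

**Two martingales.** Condition on the first half and fix $f\in\mathcal F$. Let
$$Y_t=B_wf(x_t,\pi_t)=B_wf(x_t,\sigma_{U_t})\in[0,VB_w].$$
Forward in time, $\mathbb E[Y_t\mid x_1,\dots,x_{t-1}]=\nu_{\hat w}f(\cdot,\pi_t)$.

Backward in time, let $\mathcal G_t$ be generated by $U_t$ and $x_{t+1},\dots,x_n$. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$, and $Y_t$ is $\mathcal G_{t-1}$-measurable. By exchangeability, $\mathbb E[Y_t\mid\mathcal G_t]=A_t(f)$.

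Apply Azuma's inequality in both directions and take a union bound over $\mathcal F$. With probability at least $1-\delta/2$,
$$\nu_{\hat w}f(\cdot,\hat\pi)\ge\frac1n\sum_tA_t(f)-2\varepsilon_n\qquad\text{for all }f\in\mathcal F.$$

Combine this with (11) and $\frac1n\sum_t\varepsilon_t\le2\varepsilon_n$ to get
$$\nu_{\hat w}f(\cdot,\hat\pi)+b_{\hat w}(f)\ge J(\pi)-8\varepsilon_n-2\zeta.$$
The left side is affine in $f$, so the inequality extends to $\bar{\mathcal F}$. By (7), the left side equals
$$J(\hat\pi)+\mathbb E_{\hat\pi}[f-\mathcal T^{\hat\pi}f]+\mathbb E_\mu[\hat w(\mathcal T^{\hat\pi}f-f)].$$
Choosing the $f$ that attains $\epsilon_{\rm app}$ finishes the proof. ∎

## F Analysis of the Lower Bounds

### F.1 Proof of Theorem 4

**Construction.** Write the law of $Z$ as a mixture of its upper part $Z_1$, with mass $1-\gamma$, and its lower part $Z_2$, with mass $\gamma$. Then $\mathbb EZ_1=c$. Let $\epsilon=\frac18\sqrt{dV/(Nc)}$. The condition on $N$ gives $\epsilon\max Z\le1/4$.

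The MDPs are indexed by $\theta\in\{\pm1\}^d$. The initial state is $(i,z)$, with $i$ uniform on $\{1,\dots,d\}$ and, independently, $z\sim Z_1$. Action $a\in\{\pm1\}$ earns no reward and leads to an absorbing state $(y,z')$. Here $y\sim\mathrm{Bernoulli}(\frac12+\epsilon a\theta_iz)$ and, independently, $z'\sim Z_2$. That state pays $y$ under both actions.

Thus $Q^\pi$ depends on $\theta$ but not on $\pi$. Let $\pi^\star$ play $\theta_i$ at $(i,z)$ and $+1$ afterwards. Its occupancy on absorbing states does not depend on $\theta$. Define
$$\mu((i,z),\pm1)=\frac{(1-\gamma)\rho(i,z)}z,\qquad\mu((y,z'),+1)=\frac{d^{\pi^\star}((y,z'),+1)}{z'}.$$
These masses sum to at most $2\mathbb E[1/Z]\le1$. Put the remaining mass on an unreachable absorbing state with zero reward.

Let $\mathcal F$ and $\mathcal W$ collect the $Q$-functions and the weights $w^{\pi^\star}$ over all $\theta$. By construction, $w^{\pi^\star}$ has the law of $Z$ under $d^{\pi^\star}$. Taking $B$ to be the quantile that separates $Z_1$ from $Z_2$ gives $C^{\pi^\star}_{\rm tail}\le B+V\mathbb E(Z-B)_+=c$.

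**Testing argument.** For $0\le x\le1/4$, the KL divergence between $\mathrm{Bernoulli}(\frac12+x)$ and $\mathrm{Bernoulli}(\frac12-x)$ is at most $16x^2$. If two indices $\theta$ differ in one coordinate, the KL divergence between their data laws is therefore at most
$$N\,\mathbb E\Big[\frac{2(1-\gamma)}{dZ_1}\cdot16\epsilon^2Z_1^2\Big]=\frac{32N\epsilon^2c}{dV}=\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So for uniform $\theta$ and each $(i,z)$, we have $\mathbb E\,\hat\pi(-\theta_i|i,z)\ge1/4$. Since
$$J(\pi^\star)-J(\hat\pi)=2\gamma\epsilon\,\mathbb E_\rho\big[z\,\hat\pi(-\theta_i|i,z)\big],$$
the expected suboptimality is at least $\epsilon c/4=\frac1{32}\sqrt{Vcd/N}$. ∎

### F.2 Proof of Theorem 5

**Construction.** The actions are $0$ and $1$. There is an initial state $s_0$, a good state $\mathsf G$, a trap state $\mathsf T$ and a dead state $\mathsf D$. There are also two branches $b\in\{0,1\}$, each with layers $h=0,\dots,L$ of $M=2^L$ states.

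An MDP is indexed by $(\theta,\xi,\omega)$, where $\theta,\xi\in\{0,1\}$. The parameter $\omega$ partitions each layer $h$ of branch $1-\theta$ into $2^h$ equal cells, labeled by $\{0,1\}^h$. We draw all three parameters uniformly. The transitions are as follows.

- Action $b$ at $s_0$ leads to a uniform state in layer $0$ of branch $b$.
- In branch $\theta$, both actions lead to a uniform state of the next layer. Layer $L$ leads to $\mathsf G$.
- In branch $1-\theta$, action $a$ in the cell labeled $v$ leads to a uniform state in the cell labeled $va$. Layer $L$ leads to $\mathsf T$ if the label has at least $3L/4$ ones, and to $\mathsf G$ otherwise.
- At $\mathsf T$, action $\xi$ leads to $\mathsf G$ and the other action leads to $\mathsf D$. Both $\mathsf G$ and $\mathsf D$ are absorbing.

The reward is $0$ for action $0$ in layers $h<L$, for action $1-\xi$ at $\mathsf T$, and at $\mathsf D$. It is $1$ everywhere else.

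**Realizability.** Let $\pi^\star$ play $\theta$ at $s_0$, $\xi$ at $\mathsf T$, and $1$ elsewhere. From every state except $\mathsf D$, it earns reward $1$ forever. So $Q^{\pi^\star}=Q^\star=r+\gamma L$, except that $Q^\star$ vanishes at $\mathsf D$ and at $(\mathsf T,1-\xi)$. This function depends only on $\xi$.

Under the uniform policy, the state in each layer is uniform, and $\mu$ is the same for all parameters. The weight $w^{\pi^\star}$ equals $2$ at $(s_0,\theta)$. It equals $4$ at action $1$ throughout branch $\theta$. At $(\mathsf G,1)$ it equals a fixed number at most $4$, and elsewhere it vanishes. So it depends only on $\theta$, and classes of size two suffice.

**The wrong branch is costly.** Fix $\theta$, $\omega$ and any policy, and suppose the policy enters branch $1-\theta$. Its trajectory up to and including the action at $\mathsf T$ has the same law for both values of $\xi$.

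If it plays $0$ more than $L/4$ times in layers $h<L$, it loses at least $(1-\gamma)\gamma^LL/4=\gamma^L/4$. Otherwise it reaches $\mathsf T$ at time $L+2$ and loses at least $\gamma^{L+2}/2$ on average over $\xi$. For $L\ge4$ we have $\gamma^{L+2}\ge(3/4)^6>1/6$. Hence every policy $\pi'$ satisfies
$$\tfrac12\sum_\xi\big(1-J_{\theta,\xi,\omega}(\pi')\big)\ge\tfrac1{24}\,\pi'(1-\theta\,|\,s_0).\tag{12}$$

**The data hide $\xi$.** Generate each sample by drawing a geometric time and an i.i.d. uniform action sequence. Call the sample *exceptional* if at least $3L/4$ of the actions at times $1,\dots,L$ are ones. By Hoeffding's inequality, some sample is exceptional with probability at most $\alpha:=Ne^{-L/8}\le1/200$.

Only exceptional samples can involve $\mathsf T$ or $\mathsf D$. So for fixed $\theta$ and $\omega$, the data laws for the two values of $\xi$ are within total variation distance $\alpha$.

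**The data hide $\theta$.** Let $P_\theta$ be the data law for $\xi=0$, averaged over $\omega$. Let $P_{\rm ref}$ be the data law when both branches behave like branch $\theta$. Define the *skeleton* of a dataset by replacing each layered state with its branch and layer.

Couple $P_\theta$ and $P_{\rm ref}$ by using the same times and actions. The skeletons agree unless some sample is exceptional.

For fixed parameters, a sample contains at most two layered states, and it contains any given one with probability at most $1/M$. So under either law, some layered state is repeated with probability at most $N^2/M\le1/40000$.

Both laws are invariant under permutations of the states within each layer. Given the skeleton and no repetition, the states are therefore distinct and uniformly random within their layers, under both laws. It follows that
$$\mathrm{TV}(P_\theta,P_{\rm ref})\le\alpha+2N^2/M\le1/100.$$

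**Conclusion.** Under $P_{\rm ref}$ the data are independent of $\theta$, so the learner picks the wrong branch with average probability $1/2$. Under $P_\theta$ that probability is at least $0.49$. By (12) and the bound for $\xi$, the expected suboptimality averaged over the family is at least $0.49/24-\alpha>1/100$. ∎
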